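# One Adaptive Stepsize per Coordinate Gives Douglas–Rachford a Polynomial Iteration Bound for Separable Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lorenz, Marquardt and Naldi give the primal-dual Douglas–Rachford method two adaptive stepsizes, each a ratio of the size of an iterate to the size of a subgradient. We ask what such a rule can achieve with one stepsize per coordinate. Without summable damping, its direct extension can need exponentially many iterations. If the ratio is measured from a moving center and limited by a moving safeguard, the gap is reduced to order $e^{-L}$ in $O((n+L)L^2)$ iterations. This holds for a separable maximal monotone operator on $\mathbb R^n$ plus an arbitrary one, with no smoothness, strong monotonicity or error bound. It requires an interior initial center, which regularization always provides. Only the stepsizes are adapted, and the iterates are never restarted. The dependence on $n$ is optimal among deterministic stepsize rules up to a factor $\log^2 n$.

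**Keywords.** Douglas–Rachford method, varying preconditioners, non-stationary primal-dual method, adaptive stepsizes, iteration complexity

**AMS classification.** 47H05, 65K05, 90C25

## 1. Introduction

Adaptive stepsizes are meant to make a splitting method less sensitive to the conditioning of a problem. For the Douglas–Rachford (DR) method [10], one adaptive stepsize was proposed in [12], and Lorenz, Marquardt and Naldi [11] observed a clear gain from using two. In both of their experiments the functions are separable, so the proximal steps would cost the same with a different stepsize in every coordinate. We show that this freedom reduces the influence of conditioning to logarithmic terms.

We consider the problem

$$\text{find } x\in\mathbb R^n \text{ such that } 0\in Ax+Bx, \tag{1}$$

where $B:\mathbb R^n\rightrightarrows\mathbb R^n$ is maximal monotone and $A=A_1\times\dots\times A_n$ with maximal monotone $A_i:\mathbb R\rightrightarrows\mathbb R$. For preconditioners $\Delta_k=\operatorname{diag}(t^k_1,\dots,t^k_n)$ with positive entries, the non-stationary DR method is

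$$
\begin{aligned}
z^k&=J_{\Delta_kB}(x^k-\Delta_ka^k),\\
x^{k+1}&=J_{\Delta_kA}(z^k+\Delta_ka^k),\\
a^{k+1}&=a^k+\Delta_k^{-1}(z^k-x^{k+1}),
\end{aligned}\tag{2}
$$

started from $a^0\in Ax^0$. The resolvents $J_T=(I+T)^{-1}$ in (2) are single valued and everywhere defined, and $a^k\in Ax^k$ for all $k$.

For constant $\Delta$, the sequence $w^k=x^k+\Delta a^k$ follows the preconditioned DR iteration of [11]. When $\Delta$ changes, (2) keeps the pair $(x^k,a^k)$, as do [2, 12] and ADMM with a varying penalty. We do not treat the variant that keeps $w^k$.

Applied to each coordinate, the rule of [11] reads

$$t_i^{k+1}=\Big[(1-\omega_k)+\omega_k\operatorname{proj}_{[\underline b,\overline b]}\Big(\frac{|x_i^{k+1}|}{t_i^k|a_i^{k+1}|}\Big)\Big]t_i^k ,\qquad 0<\underline b<1<\overline b. \tag{3}$$

Here and below, a ratio with zero denominator is $+\infty$, except that $0/0$ leaves the stepsize unchanged.

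In [11] the weights $\omega_k$ are summable, which bounds the stepsizes independently of the problem. This limits what the rule can do. Take $n=1$, $A=N_{[0,\infty)}$, $Bz=\eta(z-1)$ and $x^0=a^0=0$. Then $x^k\le\eta\sum_{l<k}t^l$, so order $1/\eta$ iterations are needed to approach the solution $1$. Constant weights also fail, as we will see in Section 5.1.

### 1.1 Related works

The usual convergence theory for non-stationary DR and ADMM asks for summable changes of the stepsize [2, 7, 11, 12]. For a fixed metric, the rates in [6] depend on a condition number. Zhang, Gao and Udell [18] learn a preconditioner for the fixed point residual when one function is smooth.

Closest to our work are two papers on ADMM with one penalty per constraint. Verheijen, Goswami and Lazar [16] raise the penalties of active constraints of a quadratic program and lower the others. They observe superlinear convergence and leave the proof open. Zaupa and Johansson [17] treat strongly convex quadratic programs with constraints of full row rank. They prove global convergence for bounded penalties that change sufficiently rarely, and fast rates once the active set is identified. We know of no published stepsize rule for general separable operators whose iteration count is polylogarithmic in the data and the accuracy.

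Other algorithms have such bounds, among them interior point methods [8], projection methods with rescaling [4] and cutting plane methods [13]. Splitting has been combined with barriers in [9, 15], which changes the proximal steps. Our proof borrows from [4, 8] the idea of comparing a gap with a product of scaling factors, and uses Fitzpatrick's function [5]. Ratios of displacements are used for the primal weight in [1].

### 1.2 Paper organization and contribution

Section 2 introduces the gap function and two auxiliary results. Section 3 states the stepsize rule and proves the iteration bound, Theorem 3.5. Section 4 applies it to $\min f(x)+g(Kx)$ with separable convex $f$ and $g$, and to every solvable problem (1). For the two model problems of [11], the bound is independent of the matrix and of the regularization parameter. Section 5 shows that (3) with constant weights can be exponentially slow, and that every deterministic rule needs $n$ iterations.

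## 2. The diagonally preconditioned Douglas–Rachford method and its gap function

We write $u=(x,a)\in\mathbb R^{2n}$. The index $i$ runs through $1,\dots,n$ and $j$ through $1,\dots,2n$. The partner of $j$ is $j'=j\pm n$, and $u'=(a,x)$. The quadratic form $\Omega(u)=\langle x,a\rangle$ satisfies

$$\Omega(u+d)=\Omega(u)+\langle u',d\rangle+\Omega(d).$$

Solutions of (1) correspond to common points of

$$\mathcal A=\{(x,a):a\in Ax\},\qquad \mathcal B=\{(z,-b):b\in Bz\}.$$

Every maximal monotone operator on $\mathbb R$ is the subdifferential of a proper, convex, lower semicontinuous function [3, Chapter 22]. Let $A_i=\partial h_i$, put $h_{i'}=h_i^*$, and define

$$H(c)=\sum_jh_j(c_j),\qquad F(c)=\sup_{v\in\mathcal B}\Omega(v-c)-\Omega(c),\qquad G=H+F .$$

By the Fenchel–Young inequality, $H\ge\Omega$, with equality exactly on $\mathcal A$. For $u\in\mathcal A$ we have $u_{j'}\in\partial h_j(u_j)$.

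Up to the sign of its second argument, $F$ is the Fitzpatrick function of $B$. It is a supremum of affine functions and hence convex. Maximal monotonicity gives $F\ge-\Omega$, with equality exactly on $\mathcal B$. So the *gap* $G$ is nonnegative and vanishes exactly on $\mathcal A\cap\mathcal B$.

We also need a version of the gap that controls a box around $c$.

**Definition 2.1.** For a center $c$ with $G(c)<\infty$, radii $r\in\mathbb R^{2n}_{>0}$ and $\theta\in(0,1]$, let

$$\psi_j(s)=h_j(s)-h_j(c_j)-c_{j'}(s-c_j),\qquad M_\theta=\sum_j\sup_{|d|\le\theta r_j}\psi_j(c_j+d)\ge0 .$$

We put $G_\theta(c,r)=G(c)+M_\theta$ and $\mu_j=r_jr_{j'}$.

Thus $G_1(c,r)$ is finite if $F(c)<\infty$ and $[c_j-r_j,c_j+r_j]\subset\operatorname{dom}h_j$ for all $j$. For $u\in\mathcal A$ and $v\in\mathcal B$ define

$$D(c,u)=H(c)-H(u)-\langle u',c-u\rangle,\qquad S(u,v)=G(c)+\Omega(u-c)-\Omega(v-c).$$

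**Lemma 2.2.** *Let $G_1(c,r)<\infty$, $u\in\mathcal A$, $v\in\mathcal B$ and $S=S(u,v)$. Then*

1. $0\le D(c,u)\le S$,
2. $\sum_j|\psi_j(u_j)|\le S+2G(c)$,
3. $\sum_jr_j|u_{j'}-c_{j'}|\le M_1+S$,
4. $\sum_i\mu_i\le G_1(c,r)$.

*Proof.* Let $\gamma_i=h_i(c_i)+h_{i'}(c_{i'})-c_ic_{i'}\ge0$ and $\gamma=\sum_i\gamma_i=H(c)-\Omega(c)\le G(c)$. From $H(u)=\Omega(u)$ we get

$$D(c,u)=\Omega(u-c)+\gamma,\qquad \sum_j\psi_j(u_j)=\Omega(u-c)-\gamma. \tag{4}$$

The Bregman distance $D(c,u)$ is nonnegative, and $\Omega(v-c)\le F(c)+\Omega(c)=G(c)-\gamma$. This proves 1.

By Fenchel–Young, $\psi_i$ and $\psi_{i'}$ are bounded below by $-\gamma_i$. Hence $\sum_j|\psi_j(u_j)|\le\sum_j\psi_j(u_j)+4\gamma=D(c,u)+2\gamma$, which proves 2.

Since $u_{j'}-c_{j'}\in\partial\psi_j(u_j)$,

$$\max_\pm\psi_j(c_j\pm r_j)\ge\psi_j(u_j)+r_j|u_{j'}-c_{j'}|-(u_j-c_j)(u_{j'}-c_{j'}).$$

Summing and using (4) gives $M_1\ge\sum_jr_j|u_{j'}-c_{j'}|-D(c,u)$, which proves 3.

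Finally, Fenchel–Young at $c+r$ gives $\psi_i(c_i+r_i)+\psi_{i'}(c_{i'}+r_{i'})\ge\mu_i-\gamma_i$. Summing proves 4. ∎

We extend the stepsizes by $t_{i'}=1/t_i$ and use the norm $\|u\|_t^2=\sum_ju_j^2/t_j$. Besides $u^{k+1}\in\mathcal A$, a step of (2) produces the point

$$v^{k+1}=\big(z^k,\;a^k+\Delta_k^{-1}(z^k-x^k)\big)\in\mathcal B .$$

The last line of (2) shows that

$$v_j^{k+1}=u_j^{k+1}+t_j^k\,(u_{j'}^{k+1}-u_{j'}^k). \tag{5}$$

The standard Fejér inequality takes the following form when the solution is replaced by $c$.

**Lemma 2.3.** *If $G(c)<\infty$, then with $t=t^k$,*

$$\|u^{k+1}-c\|_t^2+\|u^{k+1}-u^k\|_t^2+2S(u^{k+1},v^{k+1})\le\|u^k-c\|_t^2+2G(c).$$

*Proof.* Let $d=u^{k+1}-u^k$. By (5),

$$\Omega(v^{k+1}-c)=\Omega(u^{k+1}-c)+\langle u^{k+1}-c,d\rangle_t+\Omega(d).$$

Monotonicity of $A$ gives $\Omega(d)\ge0$. Now insert $2\langle u^{k+1}-c,d\rangle_t=\|u^{k+1}-c\|_t^2-\|u^k-c\|_t^2+\|d\|_t^2$. ∎

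## 3. Adaptive stepsizes for every coordinate

### 3.1 The stepsize rule

The ratio $|x_i|/|a_i|$ used in [11, 12] minimizes $x_i^2/t_i+t_ia_i^2$. Likewise, moving $t_j$ towards $|u_j-c_j|/|u_{j'}-c_{j'}|$ never increases $\|u-c\|_t$, so such a move is compatible with Lemma 2.3. We let the center $c$ be a running average of the points $v^k$. The radii $r$ record how far the iterates stray from $c$, and their ratios serve as safeguards.

Fix a positive integer $L$ and put

$$N=2\cdot10^5L,\qquad \sigma_0=400(n+L),\qquad \bar\omega=10^{-3}/\sigma_0,\qquad q=e^{1/400}.$$

Let $\pi_1,\dots,\pi_N$ be the probability weights proportional to $q^{-\operatorname{dist}(l,\,[N/10+1,\,9N/10])}$. They are constant in the middle and decay exponentially towards both ends. We will use that

$$\pi_l\le\frac5{4N},\qquad q^{-1}\le\frac{\pi_{l+1}}{\pi_l}\le q,\qquad \pi_1=\pi_N\le e^{-50L},\qquad \bar\omega N\le\frac12. \tag{6}$$

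Start with any $u\in\mathcal A$, any $(c,r)$ with $G_1(c,r)<\infty$, and $t_j=r_j/r_{j'}$. The iterations are grouped into stages of $N$ steps. We number the iterates of each stage from $0$ to $N$.

**One stage.**

1. Put $\tau_j=r_j/r_{j'}$. For $l=1,\dots,N$, compute $u^l$ and $v^l$ by one step of (2) with stepsizes $t^{l-1}$, and set
$$t_j^l=\operatorname{proj}_{[t_j^{l-1},\,\tau_j]}\Big(\frac{|u_j^l-c_j|}{|u_{j'}^l-c_{j'}|}\Big). \tag{7}$$
The interval is the segment between its endpoints, in either order.
2. Compute
$$\bar v=\sum_l\pi_lv^l,\qquad \sigma_j=\sum_l\pi_l\frac{|u_j^l-c_j|}{r_j},\qquad \omega=\frac{10^{-3}}{\sigma_0+\sigma_1+\dots+\sigma_{2n}}\le\bar\omega.$$
3. Begin the next stage with $u^N$, $t^N$ and
$$c^+=(1-\omega)c+\omega\bar v,\qquad r_j^+=\big[1+\omega(\sigma_j-\tfrac12\sigma_{j'}-6)\big]\,r_j. \tag{8}$$

The update (7) preserves $t_jt_{j'}=1$. The rule uses no function values and no additional resolvents. It needs $O(n)$ memory and $O(n)$ operations per iteration.

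### 3.2 Convergence

The next four lemmas concern one stage that starts with $G_1(c,r)<\infty$. We write $G=G(c)$, and a superscript $+$ marks the values at the start of the next stage.

**Lemma 3.1.** *In every stage, $|r_j^+/r_j-1|\le10^{-3}$ and $q^{-1}\le t_j^l/\tau_j\le q$. Moreover,*

$$\log(\mu_i^+/\mu_i)\ge\omega\,\big(0.49(\sigma_i+\sigma_{i'})-13\big). \tag{9}$$

*Proof.* Write $r_j^+=(1+w_j)r_j$. The choice of $\omega$ gives $|w_j|\le10^{-3}$, so $\log(1+w_j)\ge w_j-10^{-3}|w_j|$. Adding this for $j=i$ and $j=i'$ gives (9). It also follows that $\tau_j^+/\tau_j\le1.001/0.999\le q$.

Within a stage, $t_j^l$ moves monotonically towards $\tau_j$ without crossing it. By induction over the stages, it therefore suffices to show $\tau_j^+\le q\,t_j^N$ for all $j$. The reverse bound is the same statement for $j'$.

If $t_j^N\ge\tau_j$, the claim follows from $\tau_j^+\le q\tau_j$. Otherwise $t_j^l<\tau_j$ for all $l$, and (7) forces $|u_j^l-c_j|\le\tau_j|u_{j'}^l-c_{j'}|$ for all $l\ge1$. Then $\sigma_j\le\sigma_{j'}$, hence $w_j\le w_{j'}$, and so $\tau_j^+\le\tau_j\le q\,t_j^N$. ∎

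Put $E_l=\|u^l-c\|_{t^l}^2$ and $E=E_0$. Let $S_l=S(u^l,v^l)\ge0$ and $\bar S=\sum_l\pi_lS_l$.

**Lemma 3.2.** *All $E_l$ and all $2S_l$ are at most $E+2NG$, and*

$$(1+\omega)E^+\le E+2NG-\tfrac85N\bar S .$$

*Proof.* The stepsize $t_j^l$ lies between $t_j^{l-1}$ and the ratio in (7), so $E_l\le\|u^l-c\|^2_{t^{l-1}}$. With $\rho_l=\|u^l-u^{l-1}\|_{t^{l-1}}$, Lemma 2.3 gives

$$E_l+\sum_{k\le l}(\rho_k^2+2S_k)\le E+2lG. \tag{10}$$

This proves the first claim.

By (5), $\|v^l-u^l\|_{t^{l-1}}=\rho_l$. By Lemma 3.1, the norms used within a stage differ by a factor of at most $q$. Hence $\|u^N-v^l\|_{t^N}\le q\sum_{k\ge l}\rho_k$. Convexity and the Cauchy–Schwarz inequality now give

$$E^+\le(1-\omega)E_N+\omega\|u^N-\bar v\|_{t^N}^2\le(1-\omega)E_N+\omega q^2N\sum_k\rho_k^2 .$$

Since $\omega N\le\frac12$, we get $(1+\omega)E^+\le E_N+\sum_k\rho_k^2$. Combine this with (10) and with $\sum_kS_k\ge\frac45N\bar S$, which follows from (6). ∎

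From now on $\varepsilon=1/50$ and $\bar u=\sum_l\pi_lu^l$. The tapered weights make the averaged residual $\bar v-\bar u$ small in each coordinate separately, relative to the radius of that coordinate.

**Lemma 3.3.** *Assume that*

$$|u_j^l-c_j|\le e^{40L}r_j\quad\text{for all } j \text{ and } l\in\{0,N\}. \tag{11}$$

*Then $|\bar v_j-\bar u_j|\le\varepsilon r_j(1+\frac12\sigma_{j'})$ for all $j$.*

*Proof.* Let $\xi_l=(u_{j'}^l-c_{j'})/r_{j'}$ and $y_l=t_j^l/\tau_j$. By (5) and summation by parts,

$$\frac{\bar v_j-\bar u_j}{r_j}=\sum_{l=1}^{N-1}\pi_l\Big(y_{l-1}-\frac{\pi_{l+1}}{\pi_l}y_l\Big)\xi_l+\pi_Ny_{N-1}\xi_N-\pi_1y_0\xi_0 .$$

By (6) and Lemma 3.1, each bracket has modulus at most $q^2-q^{-1}<\varepsilon/2$. The two boundary terms contribute at most $2qe^{-10L}<\varepsilon$. ∎

The main lemma concerns the quantity $W=G_\varepsilon(c,r)+\varepsilon G_1(c,r)$.

**Lemma 3.4.** *If (11) holds, then $(1+\omega)W^+\le W+\omega\,(1.2\,\bar S-0.9\,G)$. In particular, $G_1(c^+,r^+)<\infty$.*

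*Proof.* Throughout, $\psi_j$ and $M_\theta$ refer to the old center and radii. Let $\theta\in\{\varepsilon,1\}$.

**1. Every point of the new box is a convex combination of known points.** Let $|d|\le\theta r_j^+$. By (8), Lemma 3.3 and $\theta\ge\varepsilon$,

$$d+\omega(\bar v_j-\bar u_j)=\vartheta\,r_j(1-5\omega+\omega\sigma_j)\quad\text{for some }|\vartheta|\le\theta .$$

With $\vartheta_l=\vartheta\operatorname{sign}(u_j^l-c_j)$, this means

$$c_j^++d=(1-5\omega)(c_j+\vartheta r_j)+\omega\sum_l\pi_l\big[(4-\vartheta_l)c_j+(1+\vartheta_l)u_j^l\big].$$

The coefficients are nonnegative and sum to one. Since $\psi_j$ is convex and $\psi_j(c_j)=0$,

$$\psi_j(c_j^++d)\le(1-5\omega)\psi_j(c_j+\vartheta r_j)+\omega\sum_l\pi_l\big(\psi_j(u_j^l)+\theta|\psi_j(u_j^l)|\big). \tag{12}$$

**2. A recursion for $G_\theta$.** By definition,

$$G_\theta^+=F(c^+)+\sum_j\sup_{|d|\le\theta r_j^+}\big[h_j(c_j^++d)-c_{j'}^+d\big].$$

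The bracket equals

$$\psi_j(c_j^++d)+h_j(c_j)+\omega c_{j'}(\bar v_j-c_j)-\omega(\bar v_{j'}-c_{j'})\,d .$$

Convexity of $F$ gives $F(c^+)\le(1-\omega)F(c)-\omega\sum_l\pi_l\Omega(v^l)$. By (4),

$$\sum_j\psi_j(u_j^l)+\langle c',v^l-c\rangle-\Omega(v^l)-F(c)=S_l-2G .$$

Together with (12), these relations yield

$$G_\theta^+\le G_\theta+\omega\,(\bar S-2G-5M_\theta+\theta T), \tag{13}$$

where

$$T=\sum_l\pi_l\sum_j|\psi_j(u_j^l)|+\sum_jr_j^+|\bar v_{j'}-c_{j'}| .$$

**3. The error term $T$.** By part 2 of Lemma 2.2, the first sum is at most $\bar S+2G$. By Lemmas 3.1 and 3.3, the second is at most

$$1.001\sum_j\mu_j\big(\sigma_{j'}+\varepsilon+\tfrac\varepsilon2\sigma_j\big).$$

Parts 3 and 4 of Lemma 2.2 give $\sum_j\mu_j\sigma_j\le M_1+\bar S$ and $\sum_j\mu_j\le2(G+M_1)$. So the second sum is at most $\frac32(M_1+\bar S)+\frac12(G+M_1)$, and

$$T\le2M_1+3\bar S+3G .$$

**4. Combining the two levels.** Add (13) for $\theta=\varepsilon$ to $\varepsilon$ times (13) for $\theta=1$. Since $W=(1+\varepsilon)G+M_\varepsilon+\varepsilon M_1$,

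$$
\begin{aligned}
W^+&\le W+\omega\big[(1+7\varepsilon)\bar S-(2-4\varepsilon)G-5M_\varepsilon-\varepsilon M_1\big]\\
&\le(1-\omega)W+\omega\,(1.14\,\bar S-0.9\,G).
\end{aligned}
$$

Multiplying by $1+\omega$ gives the claim. ∎

**Theorem 3.5.** *Let $A$ and $B$ be as in (1). Let the initial values satisfy $u\in\mathcal A$, $G_1(c,r)<\infty$ and $t_j=r_j/r_{j'}$, and define from them*

$$\Gamma=2G_1(c,r)+\|u-c\|_t^2,\qquad \underline\mu=\min_i r_ir_{i'} .$$

*Let $L\ge\log(50\,\Gamma/\underline\mu)$ be an integer. Then after $P=5L/\bar\omega$ stages, that is, after $O((n+L)L^2)$ iterations of (2), the center satisfies*

$$G(c)\le e^{-L}\,\Gamma .$$

*The constant in the $O$-term is absolute.*

*Proof.* Let

$$\kappa=\frac{3\bar\omega}{4N},\qquad V=W+\kappa E,\qquad \Psi=\sum_i\log\mu_i,$$

and let $V_p$ and $\Psi_p$ be the values after $p$ stages. We have $G\le V$ and $V_0\le\Gamma$. Part 4 of Lemma 2.2 gives $\mu_i\le50V$. It also gives $\Gamma\ge2n\underline\mu$, so $L\ge\log(100n)$ and $L\ge5$.

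**1. A potential decreases in every stage that satisfies (11).** Lemmas 3.2 and 3.4 give

$$(1+\omega)V^+\le V+(1.5\,\bar\omega-0.9\,\omega)G .$$

Using $G\le V$ and $\log(1+\omega)\ge0.99\,\omega$, we get

$$\log(V^+/V)\le1.89(\bar\omega-\omega)-0.39\,\bar\omega .$$

The definition of $\omega$ says that $\omega\sum_j\sigma_j=\sigma_0(\bar\omega-\omega)$. Summing (9) and using $\sigma_0\ge400n$ therefore gives

$$\frac4{\sigma_0}(\Psi^+-\Psi)\ge1.96(\bar\omega-\omega)-0.13\,\bar\omega .$$

Hence $\log V-4\Psi/\sigma_0$ decreases by at least $\bar\omega/4$.

**2. Decay of $V$.** Suppose that (11) holds in the first $p$ stages. We have

$$\Psi_p-\Psi_0\le n\log(50V_p/\underline\mu)\le n\big(\log(V_p/\Gamma)+L\big).$$

With $\alpha=4n/\sigma_0\le1/100$, step 1 gives $(1-\alpha)\log(V_p/\Gamma)\le\alpha L-p\bar\omega/4$. Thus

$$\log(V_p/\Gamma)\le L/99-p\bar\omega/4 . \tag{14}$$

**3. Condition (11) holds in all $P$ stages.** Suppose it holds in the first $p$ stages, where $0\le p<P$, and consider the next one. By (9), $\mu_j\ge\underline\mu\,e^{-13p\bar\omega}\ge\underline\mu\,e^{-65L}$. Together with (14), this gives $V_p/\mu_j\le e^{67L}$.

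Lemma 3.2 gives $E_l\le E+2NG\le V_p/\kappa$. Moreover,

$$q/\kappa\le1.1\cdot10^{11}L(n+L)\le e^{26+2L}\le e^{8L}.$$

With Lemma 3.1 we conclude that

$$\frac{(u_j^l-c_j)^2}{r_j^2}=\frac{(u_j^l-c_j)^2}{t_j^l}\cdot\frac{t_j^l}{\tau_j\mu_j}\le\frac{qE_l}{\mu_j}\le e^{75L},$$

which implies (11).

By induction, (14) holds for $p=P$, and so $G\le V_P\le e^{-L}\Gamma$. The number of iterations is $NP=4\cdot10^{11}(n+L)L^2$. ∎

**Remark 3.6.** The DR iterates are controlled as well. In the last stage, Lemmas 2.2 and 3.2 and (14) give $D(c,u^l)\le e^{-L}\Gamma/(2\kappa)$ for every $l\ge1$. Any solution $u^*\in\mathcal A\cap\mathcal B$ satisfies $D(c,u^*)\le S(u^*,u^*)=G(c)$. If some $h_j$ is strongly convex with modulus $m$, it follows that

$$|u_j^l-u_j^*|^2=O\big(L(n+L)e^{-L}\Gamma/m\big).$$

**Remark 3.7.** The constants were chosen to keep the proof short and are far too conservative for computation. The theorem counts resolvent evaluations in exact arithmetic. For linear $B$, a change of stepsizes changes the linear system to be solved. We do not know whether a bound that is linear in $L$ holds in this generality.

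## 4. Applications

### 4.1 Primal-dual Douglas–Rachford

Let $f$ and $g$ be separable, proper, convex and lower semicontinuous, and let $K\in\mathbb R^{m\times d}$. Following [11, 14], we treat $\min_x f(x)+g(Kx)$ as problem (1) in dimension $n=d+m$ with

$$A=\begin{bmatrix}\partial f&0\\0&\partial g^*\end{bmatrix},\qquad B=\begin{bmatrix}0&K^T\\-K&0\end{bmatrix}.$$

**Corollary 4.1.** *Let the components of the initial center $(x_0,y_0,-K^Ty_0,Kx_0)$ lie in the interiors of the domains of $f$, $g^*$, $f^*$ and $g$, respectively. Choose radii such that the box around it lies in these domains, and let $\Gamma$ and $L$ be as in Theorem 3.5. After $O((n+L)L^2)$ iterations, the first two components $(x,y)$ of the center satisfy*

$$f(x)+g(Kx)+f^*(-K^Ty)+g^*(y)\le e^{-L}\Gamma .$$

*Proof.* The set $\mathcal B=\{(x,y,-K^Ty,Kx)\}$ is a subspace, so by (8) it contains all centers. On $\mathcal B$ we have $F=-\Omega=0$. Hence $G=H$ is the duality gap, and Theorem 3.5 applies. ∎

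**Remark 4.2.** Both experiments of [11] admit the initial center $0$. Let $\beta=\|b\|_\infty>0$ and choose the following data, listed by block.

| Problem | Radii | Initial iterate | $\underline\mu$ |
|---|---|---|---|
| $\lambda\Vert x\Vert_1+\Vert Kx-b\Vert_1$ | $(\beta/\lambda,\ 1,\ \lambda,\ \beta)$ | $(0,0,0,b)$ | $\beta$ |
| $\frac12\Vert x-b\Vert^2+\lambda\Vert Kx\Vert_1$ | $(\beta,\ \lambda,\ \beta,\ \beta^2/\lambda)$ | $(b,0,0,0)$ | $\beta^2$ |

In both cases $G_1\le\frac72n\underline\mu$ and $\|u\|_t^2\le n\underline\mu$, so $\Gamma\le8n\underline\mu$. For every integer $L\ge\log(400n)$, the duality gap is therefore at most $8n\underline\mu\,e^{-L}$ after $O((n+L)L^2)$ iterations, whatever $K$ and $\lambda>0$ are.

### 4.2 Problems without an interior center

If no suitable center is known or none exists, we can regularize $A$ at a logarithmic cost. For $0<\delta\le\frac12$, let $A^\delta$ have the graph $\{u+\delta u':u\in\mathcal A\}$. Its resolvent with stepsizes $t_i$ at a point $w$ is obtained from one resolvent of $A$, with stepsizes $(t_i+\delta)/(1+\delta t_i)$, at the point with entries $w_i/(1+\delta t_i)$.

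**Corollary 4.3.** *Assume only that $\mathcal A\cap\mathcal B$ contains a point $u^*$ with $\|u^*\|\le R$, where $R>0$. Apply the method to $A^\delta$ and $B$, starting from*

$$c=(J_B0,\,J_B0),\qquad u=(J_{A^\delta}0,\,-J_{A^\delta}0),\qquad r_j=R .$$

*There is an absolute constant $C$ such that, with $L=\lceil C\log(n/\delta)\rceil$, the center after $O((n+L)L^2)$ iterations is within distance $3\delta R$ of both $\mathcal A$ and $\mathcal B$.*

*Proof.* The operator $A^\delta$ is separable, its components have difference quotients in $[\delta,1/\delta]$, and it is maximal by Minty's theorem. Hence $A^\delta+B$ is maximal and strongly monotone, and it has a zero. This gives $w\in\mathcal A$ with $u^\delta=w+\delta w'\in\mathcal B$. Monotonicity of $B$ and $A$ yields

$$0\ge\Omega(u^\delta-u^*)\ge\delta\langle w-u^*,w\rangle-\tfrac12\delta^2\|w\|^2 .$$

So $\|w\|\le2R$ and $\|u^\delta-w\|\le2\delta R$.

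Let $H$, $D$ and $G$ now belong to the regularized problem. The function $H$ is $\delta$-strongly convex with $1/\delta$-Lipschitz gradient. Hence, for every $y\in\mathbb R^{2n}$,

$$H(y)-\Omega(y)=D(y,u^\delta)-\Omega(y-u^\delta)\le\delta^{-1}\|y-u^\delta\|^2 .$$

Resolvents are nonexpansive, so the initial $c$ and $u$ have norm $O(R)$. Since the initial $c$ lies in $\mathcal B$,

$$G_1(c,r)=\sup_{\|d\|_\infty\le R}\big[H(c+d)-\Omega(c+d)+\Omega(d)\big]=O(nR^2/\delta).$$

Thus $\Gamma=O(nR^2/\delta)$ and $\underline\mu=R^2$. For $C$ large enough, Theorem 3.5 gives $G(c)\le\delta^3R^2/2$ for the final center. Now $\frac\delta2\|c-u^\delta\|^2\le D(c,u^\delta)\le G(c)$ shows that $\|c-u^\delta\|\le\delta R$. ∎

## 5. Examples of slow convergence

In this section $A=N_{[0,\infty)^n}$ and $x^0=a^0=0$. Let $\nu=1/(4n)$ and $\ell\in\{-1,0\}$. Define $Q:\mathbb R^n\to\mathbb R^n$ by

$$(Q\zeta)_i=\zeta_i-\chi_i,\qquad \chi_1=1,\qquad \chi_i=(1-\nu)\operatorname{proj}_{[\ell,1]}(\zeta_{i-1}-\nu)\quad(i\ge2).$$

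This map is $2$-Lipschitz and $\nu$-strongly monotone. Its zero $\zeta^*$ satisfies $\zeta_1^*=1$ and $\zeta_i^*\ge\zeta_{i-1}^*-2\nu$, so all its entries exceed $\frac12$.

### 5.1 The uncentered rule with constant weights

On the orthant, the ratio in (3) is $0$ or $\infty$ whenever it is defined. With constant weights $\omega_k\equiv\omega\in(0,1]$, the stepsize is multiplied by $\alpha=1-\omega+\omega\underline b<1$ if $a_i^{k+1}\neq0$. It is never multiplied by more than $\beta=1-\omega+\omega\overline b>1$. This is essentially the multiplicative update of [16, 17] without their bounds on the penalty.

**Proposition 5.1.** *Let $\varrho=1+\log(1/\alpha)/\log\beta>1$, $t_i^0=1$ and $\ell=-1$. For every $n$ there is $\eta>0$ such that, for $B=\eta Q$, the rule (3) with constant weights gives $x_n^k<\frac14$ for all $k\le\varrho^{\,n-1}$. The unique solution has $x_n^*>\frac12$.*

*Proof.* The solution is $\zeta^*$. Put $\eta=\frac\nu2\big(\frac1{1-\alpha}+\frac\beta{\beta-1}\big)^{-1}$.

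Fix a coordinate, drop its index, and let $m^k=x^k-t^ka^k\ge0$ and $w=z^k+t^ka^k$. Then

$$z^k=\frac{m^k+t^k\eta\chi}{1+t^k\eta},\qquad w=\begin{cases}z^k&\text{if }a^k=0,\\[2pt] t^k\eta(\chi-m^k)/(1+t^k\eta)&\text{if }x^k=0.\end{cases}$$

We have $x^{k+1}=\max(w,0)$ and $t^ka^{k+1}=\min(w,0)$. The stepsize decreases when $w<0$, so $m^{k+1}\le|w|$. Since $|\chi|\le1$, induction shows that $|z^k|$ and $m^{k+1}$ are at most $\eta\sum_{l\le k}t^l$.

Let $k_i\le\infty$ be the first $k$ with $\eta\sum_{l\le k}t_i^l\ge\nu$. Then $k_1\ge1$. Let $i\ge2$. For $k<k_{i-1}$ we have $z_{i-1}^k<\nu$ and hence $\chi_i<0$. By induction, $w<0$ in coordinate $i$ in all these steps, so $t_i^k=\alpha^k$ for $k\le k_{i-1}$.

Afterwards $t_i^k\le\alpha^{k_{i-1}}\beta^{k-k_{i-1}}$, and this bound is at most $1$ for $k\le\varrho k_{i-1}$. For such $k$, summing two geometric series gives $\eta\sum_{l\le k}t_i^l\le\nu/2$. Therefore $k_i\ge\varrho k_{i-1}$ and $k_n\ge\varrho^{\,n-1}$. Finally, $x_n^k\le m_n^k<\nu\le\frac14$ for $k\le k_n$. ∎

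### 5.2 A lower bound for all stepsize rules

A *deterministic rule* chooses $\Delta_k$, and in the end an output $c$, as functions of $A$, the initial data and the previous iterates of (2).

**Proposition 5.2.** *For every deterministic rule and every $n$ there is a maximal monotone $B$ with the following properties.*

1. *The initial center $(\mathbf 1,-\mathbf 1)$ with radii $r_j=1$ has $\underline\mu=1$ and $\Gamma\le26n^3$.*
2. *The output after at most $n-1$ iterations has $G(c)\ge1/(256n)$.*

On these problems the rule of Section 3 reaches a smaller gap in $O(n\log^2n)$ iterations. So the dependence on $n$ in Theorem 3.5 is optimal up to a factor $\log^2n$.

*Proof.* Let $\ell=0$. For $I\subset\{1,\dots,n\}$, let the graph of $B_I$ consist of the pairs $(z,b)$, parametrized by $\zeta\in\mathbb R^n$, with

$$\big(\zeta_i/\sqrt\nu,\ \sqrt\nu\,(Q\zeta)_i\big)=\begin{cases}(z_i,b_i)&\text{if } i\in I,\\(b_i,z_i)&\text{if } i\notin I.\end{cases}$$

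This linear change of variables preserves the pairing $\langle z,b\rangle$, so $B_I$ is maximal monotone.

A point with finite gap has the form $c=(p,-s)$ with $p,s\ge0$. Let $(Z,Y)\ge0$ correspond to $(p,s)$ in the same way as $(\zeta,Q\zeta)$ corresponds to $(z,b)$. Then

$$G(c)=\sup_\zeta\big[\langle Z-\zeta,Q\zeta\rangle+\langle\zeta,Y\rangle\big]. \tag{15}$$

For the initial center, $Z=\sqrt\nu\,\mathbf 1$ and $Y=\mathbf 1/\sqrt\nu$ for every $I$. Strong monotonicity gives $G\le n+\|Y-QZ\|^2/(4\nu)\le10n^3$. Since $M_1=2n$ and $\|u-c\|_t^2=2n$, claim 1 follows.

We now build $I$ while the rule runs. In step $k=0,\dots,n-2$, put $k+1\in I$ exactly if $t_{k+1}^k\le1$. Assume inductively that $x_i^k=a_i^k=0$ for $i>k$. For these $i$, the resolvent equation $z_i+t_i^kb_i=0$ becomes

$$\zeta_i=\frac{\theta_i}{1+\theta_i}\,\chi_i,\qquad \theta_i=\begin{cases}\nu t_i^k&\text{if } i\in I,\\ \nu/t_i^k&\text{if } i\notin I.\end{cases}$$

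Our choice gives $\theta_{k+1}\le\nu$ and hence $\zeta_{k+1}\le\nu$. Therefore $\chi_i=\zeta_i=0$ for all $i>k+1$, and these coordinates of the iterates remain zero. The equations are triangular, so the step depends only on $I\cap\{1,\dots,k+1\}$.

The output $(p,-s)$ thus does not depend on whether $n\in I$. We may assume $p,s\ge0$, since otherwise its gap is infinite. Put $n\in I$ exactly if $s_n\ge p_n$, so that $Y_n\ge Z_n$. Taking $\zeta=(Z+\zeta^*)/2$ in (15) gives

$$G(c)\ge\frac\nu4(Z_n-\zeta_n^*)^2+\frac14Z_n .$$

If $Z_n\le\frac14$, the first term is at least $\nu/64$. Otherwise the second term is at least $1/16$. This proves claim 2. ∎

## References

[1] D. Applegate, M. Díaz, O. Hinder, H. Lu, M. Lubin, B. O'Donoghue, W. Schudy. Practical large-scale linear programming using primal-dual hybrid gradient. NeurIPS, 2021.

[2] F. Atenas, H. H. Bauschke, M. N. Dao, M. K. Tam. Relocated fixed-point iterations with applications to variable stepsize resolvent splitting. Preprint, 2025.

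[3] H. H. Bauschke, P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. 2nd ed., Springer, 2017.

[4] S. Chubanov. A polynomial projection algorithm for linear feasibility problems. Math. Program. 153, 2015.

[5] S. Fitzpatrick. Representing monotone operators by convex functions. Proc. Centre Math. Anal. Austral. Nat. Univ. 20, 1988.

[6] P. Giselsson, S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. IEEE Trans. Automat. Control 62, 2017.

[7] B. S. He, H. Yang, S. L. Wang. Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities. J. Optim. Theory Appl. 106, 2000.

[8] N. Karmarkar. A new polynomial-time algorithm for linear programming. Combinatorica 4, 1984.

[9] T. Lin, S. Ma, Y. Ye, S. Zhang. An ADMM-based interior-point method for large-scale linear programming. arXiv:1805.12344.

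[10] P.-L. Lions, B. Mercier. Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. 16, 1979.

[11] D. A. Lorenz, J. Marquardt, E. Naldi. The degenerate variable metric proximal point algorithm and adaptive stepsizes for primal-dual Douglas–Rachford. arXiv:2302.13128.

[12] D. A. Lorenz, Q. Tran-Dinh. Non-stationary Douglas–Rachford and alternating direction method of multipliers: adaptive step-sizes and convergence. Comput. Optim. Appl. 74, 2019.

[13] A. Nemirovski, S. Onn, U. G. Rothblum. Accuracy certificates for computational problems with convex structure. Math. Oper. Res. 35, 2010.

[14] D. O'Connor, L. Vandenberghe. Primal-dual decomposition by operator splitting and applications to image deblurring. SIAM J. Imaging Sci. 7, 2014.

[15] G. B. Pereira, P. J. Goulart. A unified view of operator splitting and interior-point methods. arXiv:2611.31084.

[16] P. C. N. Verheijen, D. Goswami, M. Lazar. SuperADMM: solving quadratic programs faster with dynamic weighting ADMM. arXiv:2506.11608.

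[17] A. Zaupa, M. Johansson. Accelerating convergence of ADMM for quadratic programming through per-constraint penalty adaptation. arXiv:2612.18827.

[18] W. Zhang, W. Gao, M. Udell. Operator splitting methods with online scaling. arXiv:2609.10732.
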